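\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
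\newcommand{\tp}{\mathsf T}

\title{A Short Proof of Self-Normalized Inference\\ for Riemannian Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Hu, and Liu showed that a single run of Riemannian stochastic gradient descent yields asymptotically exact confidence regions with no covariance estimation. We give a short proof of their theorem based on two identities. First, their statistic is exactly a Euclidean one in a chart that is determined when the burn-in ends, so no coordinate error accumulates. Second, the partial sums of the iterates are an exponential moving average of a slightly perturbed noise walk. The memory of this average is negligible compared with the sample size, so it has the same Brownian limit as the walk. The proof uses two elementary lemmas and the martingale invariance principle. Without any added hypothesis, it also strengthens the partial sum limit from $L^2$ to uniform convergence.
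\end{abstract}

\section{Introduction}\label{sec:intro}

Mean directions, matrix means, and principal subspaces are parameters with values in a curved space. Each solves a problem of the form
\begin{equation}\label{eq:problem}
 x_\star\in\arg\min_{x\in\M}F(x),\qquad F(x)=\E\{\ell(x;Z)\},
\end{equation}
on a Riemannian manifold $\M$. Stochastic gradient descent approximates the solution of \eqref{eq:problem} from a data stream \citep{Bonnabel2013}. Its averaged iterate is asymptotically normal with covariance $H^{-1}\Sigma H^{-1}$, where $H$ is the Hessian and $\Sigma$ the noise covariance at $x_\star$ \citep{PolyakJuditsky1992,Tripuraneni2018}.

A confidence region must either estimate this covariance or eliminate it. Batch means take the first route, in Euclidean space \citep{Chen2020} and on manifolds \citep{Guan2026}. Self-normalization takes the second: it divides by a functional of the partial sums that carries the same unknown factor \citep{Kiefer2000,Shao2010}. For Euclidean stochastic gradients this is the random scaling method, justified in \citep{Lee2022,Li2022} for noise with more than two moments.

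\citet{Chang2026} extended the method to manifolds under conditional second moments. Their main result, Theorem~3.8 of that paper, is our subject, and theirs is the only earlier proof we know. It linearizes an auxiliary recursion in normal coordinates at $x_\star$ and bounds five remainders, both in $L^2[0,1]$ and at the endpoint. It then transfers the limit to the actual iterates, and finally to the random chart in which the statistic is computed. These steps rest on ten lemmas.

We work in the random chart from the start. This chart is known once the burn-in ends, so martingale differences remain martingale differences in it. An affine change of coordinates, which leaves the statistic unchanged, gives it value zero and derivative $\Id$ at $x_\star$. We then write the partial sums of the iterates as a moving average of a sequence that tracks the accumulated noise. A deterministic inequality says that a moving average stays close to a slowly varying input, and the limit theorem follows.

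Several ingredients come from earlier work. Dividing the recursion by its gain and telescoping is a standard device for averaged algorithms \citep{Pelletier2000}. The one-step expansion in a chart, with a martingale error and an absolutely small error, follows \citep{Tripuraneni2018,Chang2026}. Our bound on large steps and the concluding facts about the Brownian pivot are argued as in \citep{Chang2026}. The moving average step is a discrete counterpart of the pathwise convergence of an integrated Ornstein--Uhlenbeck process to its driving Brownian motion \citep{Nelson1967}. \citet{Li2026} quantify this smoothing effect for Euclidean stochastic approximation when the noise has more than two moments.

Section~\ref{sec:method} recalls the procedure and gives the first identity. Section~\ref{sec:theory} states the assumptions, the theorems, and the second identity, and Section~\ref{sec:discussion} compares the two proofs. The lemmas are in Appendix~\ref{app:lemmas} and the proofs of the theorems in Appendix~\ref{app:proofs}.

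\section{Methodology}\label{sec:method}

The manifold $\M$ is connected and has dimension $d$. We write $\Exp$ and $\Log$ for the exponential map and its local inverse, and $\mathsf P_{x\to y}$ for parallel transport along the minimizing geodesic. An orthonormal basis identifies $T_{x_\star}\M$ with $\R^d$. Linear maps carry the operator norm, $A^\tp$ is the adjoint of $A$, and $u^{\otimes2}=uu^\tp$. Put $\delta(x)=\dist(x,x_\star)$.

\subsection{Recursion and anchored average}

Let $(\F_k)$ be the filtration generated by the initial point and the observations, and let $G_k$ be the stochastic gradient field at step $k$. The iterates are
\begin{equation}\label{eq:rsgd}
 x_k=\mathcal R_{x_{k-1}}\{-\eta_kG_k(x_{k-1})\},\qquad \eta_k=\eta_0k^{-\beta},\quad \eta_0>0,
\end{equation}
where the retraction satisfies $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=\Id$. Fix a deterministic burn-in $b=b_n$ with $b\to\infty$ and $b/n\to0$, and put $N=n-b$. The procedure of \citep{Chang2026} averages in the tangent space at the anchor $a_n=x_b$:
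\[
 v_k=\Log_{a_n}(x_k),\qquad
 \bar v_n=\frac1N\sum_{k=b+1}^nv_k,\qquad
 \widehat x_n=\Exp_{a_n}(\bar v_n).
\]

\subsection{Normalizer and confidence region}

With $e_n(x)=\bar v_n-\Log_{a_n}(x)$, the normalizer and the statistic are
\begin{equation}\label{eq:statistic}
 \widehat V_n=\frac1{N^2}\sum_{m=1}^N\bigg\{\sum_{k=b+1}^{b+m}(v_k-\bar v_n)\bigg\}^{\otimes2},
 \qquad
 T_n(x)=N\,e_n(x)^\tp\widehat V_n^{-1}e_n(x).
\end{equation}
All these quantities receive arbitrary values where they are undefined. For a standard Brownian motion $W_d$ in $\R^d$, set
\[
 B_d(r)=W_d(r)-rW_d(1),\qquad
 Q_d=\int_0^1B_d(r)^{\otimes2}\,dr,\qquad
 \cT_d=W_d(1)^\tp Q_d^{-1}W_d(1).
\]
For $0<\alpha<1$, the region $\cC_{n,1-\alpha}$ consists of the points $x$ of the chart domain at which $T_n(x)$ is at most the $(1-\alpha)$ quantile of $\cT_d$.

\subsection{Exact reduction to a normalized chart}\label{sec:chart}

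Let $U_0\subset U_1$ be the neighborhoods in Assumption~\ref{ass:geometry} below. For $a,x\in U_1$ define
\begin{equation}\label{eq:chart}
 J_a=D\Log_a(x_\star):\R^d\to T_a\M,\qquad
 \psi_a(x)=J_a^{-1}\{\Log_a(x)-\Log_a(x_\star)\}.
\end{equation}
The map $J_a$ is invertible because $\Exp_a\circ\Log_a$ is the identity on $U_1$. Hence $\psi_a(x)$ is smooth in $(a,x)$, and
\begin{equation}\label{eq:jet}
 \psi_a(x_\star)=0,\qquad D\psi_a(x_\star)=\Id,\qquad
 J_{x_\star}=\Id,\qquad \psi_{x_\star}=\Log_{x_\star}.
\end{equation}
From now on, $a$ denotes an $\F_b$-measurable point of $U_0$, which may depend on $n$. For $b\le k\le n$ put $y_k=\psi_a(x_k)$ if $x_k\in U_0$, and $y_k=0$ otherwise. Write
\[
 Y_k=\sum_{j=b+1}^ky_j,\qquad \bar y_n=Y_n/N,
\]
and let $V_n$ be the normalizer \eqref{eq:statistic} with $y_k,\bar y_n$ in place of $v_k,\bar v_n$.

Suppose that $x_b,\ldots,x_n\in U_0$ and $a=a_n$. Then $v_k=\Log_a(x_\star)+J_ay_k$, and therefore
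\begin{equation}\label{eq:exact}
 e_n(x_\star)=J_a\bar y_n,\qquad
 \widehat V_n=J_aV_nJ_a^\tp,\qquad
 T_n(x_\star)=N\,\bar y_n^\tp V_n^{-1}\bar y_n,
\end{equation}
the last whenever $V_n$ is invertible. This is the first identity. It leaves us with the partial sums $Y_k$ to study.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Geometry and localization]\label{ass:geometry}
The point $x_\star$ has open strongly convex normal neighborhoods $U_0,U_1$ such that $\overline U_0\subset U_1$ and $\overline U_1$ is compact. The logarithm and parallel transport are smooth on $U_1\times U_1$. For some $r_{\mathcal R}>0$, the map $(x,v)\mapsto\mathcal R_x(v)$ is $C^2$ and $U_1$-valued for $x\in\overline U_0$ and $\norm v\le r_{\mathcal R}$. Moreover, $\Pp(x_b,\ldots,x_n\in U_0)\to1$.
\end{assumption}

\begin{assumption}[Mean field]\label{ass:mean}
We have $\grad F(x_\star)=0$, and $H=\Hess F(x_\star)$ is symmetric positive definite. There are $\rho\in(0,1]$ and $L_F<\infty$ with
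\[
 \norm{\mathsf P_{x\to x_\star}\grad F(x)-H\Log_{x_\star}(x)}\le L_F\,\delta(x)^{1+\rho},\qquad x\in U_1.
\]
\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:noise}
The field $G_k$ is $\F_k\otimes\mathcal B(U_1)$-measurable. Write $\epsilon_k=G_k-\grad F$ and $\xi_k=\epsilon_k(x_\star)$. There are $C_G<\infty$ and $\nu>0$ such that, for every $\F_{k-1}$-measurable $x\in U_1$,
\begin{gather*}
 \E\{\epsilon_k(x)\mid\F_{k-1}\}=0,\qquad
 \E\{\norm{G_k(x)}^2\mid\F_{k-1}\}\le C_G,\\
 \E\{\norm{\mathsf P_{x\to x_\star}\epsilon_k(x)-\xi_k}^2\mid\F_{k-1}\}\le C_G\,\delta(x)^{2\nu}.
\end{gather*}
\end{assumption}

\begin{assumption}[Gain and stability]\label{ass:stability}
We have $\max\{1/2,1/(1+\rho)\}<\beta<1$. Let
\[
 E_n=\{x_b,\ldots,x_n\in U_0\}\cap\{\eta_k\norm{G_k(x_{k-1})}\le r_{\mathcal R}/2\text{ for }b<k\le n\}.
\]
There is $C_\Delta<\infty$ such that, for all large $n$,
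\begin{equation}\label{eq:stability}
 \E\{\delta(x_k)^2\ind_{E_n}\}\le C_\Delta\eta_k,\qquad b\le k\le n.
\end{equation}
\end{assumption}

\begin{assumption}[Covariance and Lindeberg conditions]\label{ass:fclt}
For some positive semidefinite $\Sigma$, every $r\in[0,1]$, and every $\varepsilon>0$,
\[
 \frac1N\sum_{k=b+1}^{b+\lfloor Nr\rfloor}\E(\xi_k^{\otimes2}\mid\F_{k-1})\xrightarrow{p}r\Sigma,
 \qquad
 \frac1N\sum_{k=b+1}^{n}\E\big(\norm{\xi_k}^2\ind_{\{\norm{\xi_k}>\varepsilon\sqrt N\}}\mid\F_{k-1}\big)\xrightarrow{p}0.
\]
\end{assumption}

These conditions follow from Assumptions 3.1--3.5 of \citep{Chang2026}. Only \eqref{eq:stability} needs comment. That paper assumes $\E\lVert\Delta^{\rm loc}_{k,n}\rVert^2\le C_\Delta\eta_k$ for an auxiliary process $\Delta^{\rm loc}_{k,n}$. By its definition, this process starts at $\Log_{x_\star}(x_b)$ when $x_b\in U_0$, and it performs the update \eqref{eq:rsgd} in normal coordinates while the state is in $\overline U_0$ and the step has length at most $r_{\mathcal R}/2$. It thus equals $\Log_{x_\star}(x_k)$ on $E_n$, as their assumption itself records. Hence $\delta(x_k)\ind_{E_n}\le\lVert\Delta^{\rm loc}_{k,n}\rVert$, which gives \eqref{eq:stability}.

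\subsection{Partial sum limit}\label{sec:partial}

Put $\Xi_k=\sum_{j=b+1}^k\xi_j$ and $L=H^{-1}\Sigma^{1/2}$. The symbol $\rightsquigarrow$ denotes weak convergence, which for paths is in the Skorokhod space $D([0,1];\R^d)$. Recall that Skorokhod convergence to a continuous path is uniform convergence.

The one substantial result we quote, also used in \citep{Chang2026}, is the martingale invariance principle \citep[Theorem~VIII.3.33]{JacodShiryaev2003}. It states that square integrable martingale differences $\xi_k\in\R^d$ satisfying the two conditions of Assumption~\ref{ass:fclt} obey
\begin{equation}\label{eq:mfclt}
 N^{-1/2}\,\Xi_{b+\lfloor N\cdot\rfloor}\rightsquigarrow\Sigma^{1/2}W_d.
\end{equation}

\begin{theorem}\label{thm:partial}
Under Assumptions \ref{ass:geometry}--\ref{ass:fclt}, for any choice of $\F_b$-measurable points $a\in U_0$,
\begin{equation}\label{eq:partial}
 \max_{b\le k\le n}\norm{HY_k+\Xi_k}=o_p(\sqrt N),
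 \qquad
 \mathbb Y_n:=N^{-1/2}\,Y_{b+\lfloor N\cdot\rfloor}\rightsquigarrow-LW_d.
\end{equation}
\end{theorem}

The case $a=x_\star$ contains Theorem~3.7 of \citep{Chang2026}, which asserts convergence of the path in $L^2[0,1]$ jointly with its endpoint.

The proof turns on the sequence
\begin{equation}\label{eq:input}
 X_k=HY_k+(\eta_k^{-1}\Id-H)y_k,\qquad b\le k\le n.
\end{equation}
For $k>b$ this definition reads $y_k=\eta_k(X_k-HY_{k-1})$. Substituting it into $Y_k=Y_{k-1}+y_k$ gives the second identity,
\begin{equation}\label{eq:average}
 HY_k=(\Id-\eta_kH)\,HY_{k-1}+\eta_kH\,X_k.
\end{equation}
Along each eigenvector of $H$, therefore, $HY$ is an exponential moving average of $X$, with memory $O(1/\eta_n)=o(N)$. Lemma~\ref{lem:average} bounds the gap between such an average and its input, and Lemma~\ref{lem:input} shows that the input is $-\Xi$ up to a negligible error.

\subsection{Self-normalized inference}

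Combining Theorem~\ref{thm:partial} with \eqref{eq:exact} gives all the conclusions of the main theorem.

\begin{theorem}[Chang, Hu, and Liu]\label{thm:main}
Under Assumptions \ref{ass:geometry}--\ref{ass:fclt}, the probability that $\widehat x_n$ and $\widehat V_n$ are defined and $\widehat x_n\in U_0$ tends to one. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item $\sqrt N\Log_{x_\star}(\widehat x_n)\rightsquigarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$.
\item $\mathsf P_{a_n\to x_\star}\widehat V_n\mathsf P_{x_\star\to a_n}\rightsquigarrow H^{-1}\Sigma^{1/2}Q_d\Sigma^{1/2}H^{-1}$.
\item If $\Sigma$ is positive definite, then
\[
 \Pp(\widehat V_n\text{ is invertible})\to1,\qquad
 T_n(x_\star)\rightsquigarrow\cT_d,\qquad
 \Pp(x_\star\in\cC_{n,1-\alpha})\to1-\alpha.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:comparison} lists the parts of the original proof that are no longer needed. The geometry that remains is Taylor's theorem on a compact set.

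\begin{table}[ht]
\caption{Steps in the proof of \citep{Chang2026} and their replacements.}\label{tab:comparison}
\centering\small
\begin{tabular}{p{0.50\textwidth}p{0.42\textwidth}}
\toprule
Original step & Replacement\\
\midrule
Jacobi field estimate (Lemma C.1) & A Lipschitz bound, which follows from smoothness\\
\addlinespace
Smooth cutoff, auxiliary recursion, and transfer (Lemmas C.3 and C.4) & Expectations restricted to $E_n$\\
\addlinespace
Comparison of the paths in two charts, and the inverse chart domain (Lemmas C.5, C.8, and C.9) & The identity \eqref{eq:exact} and the mean value inequality\\
\addlinespace
Five remainders in two norms (Lemmas C.6 and C.7), followed by an index shift & The identity \eqref{eq:average} and two error sums in one norm\\
\bottomrule
\end{tabular}
\end{table}

The argument also removes a hypothesis. Appendix~B.1 of \citep{Chang2026} obtains a uniform path limit under the additional condition
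\[
 \max_{b\le k\le n}\eta_k^{-1}\norm{\Log_{x_\star}(x_k)}=o_p(\sqrt N).
\]
This condition holds automatically. Take $a=x_\star$ and write $\eta_k^{-1}y_k=(X_k-HY_k)+Hy_k$. The first term is uniformly $o_p(\sqrt N)$ by \eqref{eq:gap} below, and the second is bounded. We have not addressed rates for the coverage error, and localization and mean square stability remain assumptions, as in the original theorem.

\appendix
\numberwithin{equation}{section}

\section{Technical Lemmas}\label{app:lemmas}

Indices range over $b,\ldots,n$, and $n$ is large. The constant $C$ is deterministic, does not depend on $k$, $n$, or $a$, and may vary between occurrences.

\subsection{Moving averages}

\begin{lemma}[An average tracks its input]\label{lem:average}
Let $h\ge1$ be an integer. Suppose real numbers satisfy $w_k=(1-\theta_k)w_{k-1}+\theta_kz_k$ and $1/h\le\theta_k\le1$ for $b<k\le n$. Then
\[
 \max_k\abs{w_k-z_k}\le\abs{w_b-z_b}+2\omega,\qquad\text{where }\omega=\max_{\abs{i-j}\le h}\abs{z_i-z_j}.
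\]
\end{lemma}

\begin{proof}
Let $K$ be the maximum on the left, attained at $k$, and put $j=\max(b,k-h)$. By the recursion, $w_k$ is a convex combination of $w_j,z_{j+1},\ldots,z_k$ in which $w_j$ has weight $p=\prod_{i=j+1}^k(1-\theta_i)$. Each of $z_j,\ldots,z_k$ lies within $\omega$ of $z_k$, so $K\le p\abs{w_j-z_j}+\omega$. If $j=b$, the claim follows. Otherwise $p\le(1-1/h)^h\le1/2$, and $K\le K/2+\omega$.
\end{proof}

\subsection{The input sequence}

\begin{lemma}[The input tracks the noise]\label{lem:input}
Under Assumptions \ref{ass:geometry}--\ref{ass:stability}, $\Pp(E_n)\to1$ and
\[
 \max_k\norm{X_k+\Xi_k}=o_p(\sqrt N).
\]
\end{lemma}

\begin{proof}
Let $A_k=\{x_{k-1}\in U_0\}\in\F_{k-1}$. Assumption~\ref{ass:noise} gives $\E\{\norm{G_k(x_{k-1})}^2\ind_{A_k}\}\le C_G$. By localization, Markov's inequality, and $\beta>1/2$,
\[
 \Pp(E_n^c)\le o(1)+4C_Gr_{\mathcal R}^{-2}\sum_{k>b}\eta_k^2\to0.
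\]

\emph{One step.} For $a,x\in\overline U_0$ and $\norm v\le r_{\mathcal R}$,
\begin{gather}
 \norm{\psi_a(x)-\Log_{x_\star}(x)}\le C\delta(x)^2,\qquad
 \norm{D\psi_a(x)-\mathsf P_{x\to x_\star}}\le C\delta(x),\label{eq:taylor-x}\\
 \norm{\psi_a\{\mathcal R_x(v)\}-\psi_a(x)-D\psi_a(x)v}\le C\norm v^2.\label{eq:taylor-v}
\end{gather}
Indeed, by \eqref{eq:jet} the two smooth differences in \eqref{eq:taylor-x} vanish at $x=x_\star$, the first together with its derivative in $x$. The difference in \eqref{eq:taylor-v} is $C^2$ and vanishes at $v=0$ together with its derivative in $v$. Taylor's theorem and compactness give the bounds.

For $k>b$ write $x=x_{k-1}$. Define $\zeta_k=\xi_k-D\psi_a(x)\epsilon_k(x)$ on $A_k$, and $\zeta_k=0$ elsewhere. Taking differences in \eqref{eq:input} gives, on $E_n$,
\begin{equation}\label{eq:increment}
 X_k-X_{k-1}=\frac{y_k}{\eta_k}-\frac{y_{k-1}}{\eta_{k-1}}+Hy_{k-1}=-\xi_k+\zeta_k+r_k,
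\end{equation}
where
\[
 r_k=\Big\{\frac{y_k-y_{k-1}}{\eta_k}+D\psi_a(x)G_k(x)\Big\}
 +\big\{H\psi_a(x)-D\psi_a(x)\grad F(x)\big\}
 +\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)\psi_a(x).
\]
It remains to bound $X_b$ and the partial sums of $r_k$ and $\zeta_k$.

\emph{The terms $X_b$ and $r_k$.} By \eqref{eq:stability} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
 \E\{\delta(x_k)^s\ind_{E_n}\}\le Ck^{-\beta s/2},\qquad 0<s\le2.
\end{equation}
Since $\delta$ is bounded on $U_0$, \eqref{eq:taylor-x} and Assumption~\ref{ass:mean} show that $\norm{\psi_a}$ and $\norm{\grad F}$ are at most $C\delta$ there. Thus $\E(\norm{X_b}\ind_{E_n})\le Cb^{\beta/2}=o(\sqrt N)$.

Bound the first term of $r_k$ by \eqref{eq:taylor-v} with $v=-\eta_kG_k(x)$, and the second by \eqref{eq:taylor-x} and Assumption~\ref{ass:mean}. On $E_n$ this yields
\[
 \norm{r_k}\le C\big\{\eta_k\norm{G_k(x)}^2+\delta(x)^{1+\rho}+k^{\beta-1}\delta(x)\big\}.
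\]
Consequently
\[
 \E(\norm{r_k}\ind_{E_n})\le C\big\{k^{-\beta}+k^{-\beta(1+\rho)/2}+k^{-(1-\beta/2)}\big\}.
\]
Each of $\beta$, $\beta(1+\rho)/2$, and $1-\beta/2$ exceeds $1/2$, so these bounds sum to $o(\sqrt N)$. By Markov's inequality, $\big(\norm{X_b}+\sum_{k>b}\norm{r_k}\big)\ind_{E_n}=o_p(\sqrt N)$.

\emph{The terms $\zeta_k$.} For $k>b$ the point $a$ is $\F_{k-1}$-measurable, so $\zeta_k$ is a martingale difference. On $A_k$,
\[
 \zeta_k=\{\xi_k-\mathsf P_{x\to x_\star}\epsilon_k(x)\}+\{\mathsf P_{x\to x_\star}-D\psi_a(x)\}\epsilon_k(x).
\]
Assumption~\ref{ass:noise} and \eqref{eq:taylor-x} give $\E(\norm{\zeta_k}^2\mid\F_{k-1})\le C\delta(x)^s\ind_{A_k}$ with $s=2\min(\nu,1)$. The right side is bounded. Splitting its expectation over $E_n$ and $E_n^c$ and using \eqref{eq:jensen}, we get $\E\norm{\zeta_k}^2\le C\{b^{-\beta s/2}+\Pp(E_n^c)\}$, which tends to zero uniformly in $k$. Doob's inequality now gives
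\[
 \E\max_k\bigg\lVert\sum_{j=b+1}^k\zeta_j\bigg\rVert^2\le4\sum_{j=b+1}^n\E\norm{\zeta_j}^2=o(N).
\]
Summing \eqref{eq:increment} on $E_n$ completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:partial}}

By Lemma~\ref{lem:input} and \eqref{eq:mfclt}, the path $N^{-1/2}X_{b+\lfloor N\cdot\rfloor}$ converges weakly to the continuous process $-\Sigma^{1/2}W_d$. Let $\lambda_{\min}$ be the least eigenvalue of $H$, and put
\[
 h=\lceil1/(\lambda_{\min}\eta_n)\rceil,\qquad
 \omega_n=\max_{\abs{i-j}\le h}\norm{X_i-X_j}.
\]
Since $\beta<1$, we have $h/N\to0$. For fixed $t>0$, therefore, $\omega_n/\sqrt N$ is eventually at most the largest oscillation of this path over an interval of length $t$. That oscillation converges in law to the corresponding one of $\Sigma^{1/2}W_d$, which tends to zero as $t\downarrow0$. Hence $\omega_n=o_p(\sqrt N)$.

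For large $n$, every eigenvalue $\lambda$ of $H$ satisfies $1/h\le\lambda\eta_k\le1$ for $b<k\le n$. Apply Lemma~\ref{lem:average}, with $\theta_k=\lambda\eta_k$, to each coordinate of \eqref{eq:average} in an orthonormal eigenbasis of $H$. Since $Y_b=\Xi_b=0$,
\begin{equation}\label{eq:gap}
 \max_k\norm{HY_k-X_k}\le\sqrt d\,(\norm{X_b}+2\omega_n)=o_p(\sqrt N).
\end{equation}
Together with Lemma~\ref{lem:input}, this is the first assertion of \eqref{eq:partial}. The second follows from the first and \eqref{eq:mfclt}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $a=a_n$ if $a_n\in U_0$, and $a=x_\star$ otherwise. On $E_n$, whose probability tends to one, $\bar v_n$ and $\widehat V_n$ are defined and \eqref{eq:exact} holds. By \eqref{eq:stability} at $k=b$, we have $a\to x_\star$ in probability. The centered sums vanish at $m=0$ and $m=N$, so
\[
 V_n=\int_0^1\Big\{\mathbb Y_n(r)-\frac{\lfloor Nr\rfloor}N\,\mathbb Y_n(1)\Big\}^{\otimes2}dr.
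\]
As $\lfloor Nr\rfloor/N\to r$ uniformly, Theorem~\ref{thm:partial} and the continuous mapping theorem give
\begin{equation}\label{eq:joint}
 (\sqrt N\,\bar y_n,\;V_n)\rightsquigarrow(-LW_d(1),\;LQ_dL^\tp).
\end{equation}

\emph{Part (a).} The map $\Phi(u,y)=\Exp_u\{\Log_u(x_\star)+J_uy\}$ is defined, smooth, and $U_0$-valued near $(x_\star,0)$, and $(a,\bar y_n)\to(x_\star,0)$ in probability. By \eqref{eq:exact}, with probability tending to one $\widehat x_n=\Phi(a,\bar y_n)$ is defined and lies in $U_0$. The function $\Log_{x_\star}\Phi(u,y)-y$ vanishes when $y=0$. It also vanishes when $u=x_\star$, so its derivative in $y$ tends to zero as $(u,y)\to(x_\star,0)$. By the mean value inequality, the function is $o(\norm y)$ in this limit. Therefore $\sqrt N\Log_{x_\star}(\widehat x_n)=\sqrt N\,\bar y_n+o_p(1)$, and \eqref{eq:joint} gives (a).

\emph{Part (b).} By \eqref{eq:exact}, the transported normalizer equals $(\mathsf P_{a\to x_\star}J_a)V_n(\mathsf P_{a\to x_\star}J_a)^\tp$ on $E_n$. By continuity, $\mathsf P_{a\to x_\star}J_a\to\Id$ in probability, so \eqref{eq:joint} gives (b).

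\emph{Part (c).} For fixed $0<t_1<\cdots<t_d<1$, the vectors $B_d(t_1),\ldots,B_d(t_d)$ have a joint density, so they span $\R^d$ almost surely. If $u^\tp Q_du=0$, continuity of $B_d$ makes $u$ orthogonal to all of them. Thus $Q_d$ is almost surely positive definite.

If $\Sigma$ is positive definite, then $L$ is invertible, and so is $LQ_dL^\tp$ almost surely. Invertible matrices form an open set on which inversion is continuous. Hence, by \eqref{eq:exact} and \eqref{eq:joint}, $\widehat V_n$ is invertible with probability tending to one and
\[
 T_n(x_\star)\rightsquigarrow W_d(1)^\tp L^\tp(LQ_dL^\tp)^{-1}LW_d(1)=\cT_d.
\]
Finally, $W_d(1)$ has a density and is independent of $B_d$, and the level sets of a positive definite quadratic form have Lebesgue measure zero. So $\cT_d$ has no atoms. Since $x_\star$ belongs to the chart domain on $E_n$, it follows that $\Pp(x_\star\in\cC_{n,1-\alpha})\to1-\alpha$.\qed

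\end{document}
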